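# Online Learning for All Metric Confusion Costs at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a single online learner can keep its confusion matrix nearly optimal for every metric loss simultaneously. We consider $Q$ classes and sequences that are realizable by a hypothesis class or, more generally, that obey any known constraint closed under deleting examples. We give a deterministic learner, `COWL` (for COnfusion Word Learner), that is never told the loss. For every metric on the labels, its cumulative loss is at most $140\log_2^2 Q$ times the minimax loss of randomized learners designed for that metric. We prove that the order $\log^2 Q$ cannot be improved. A bound of the same order holds for every monotone, transposition-invariant norm of the confusion matrix, such as the operator norm, against learners that know the norm and must pick from a two-label shortlist containing the truth. We also obtain a realizable batch version, with a factor polylogarithmic in $Q$ and the sample size. We make no claim of computational efficiency.

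## 1 Introduction

This paper asks whether a confusion matrix can be minimized as a whole. Ralaivola [17] proposed to make that matrix the objective of online multiclass learning, because it records which errors are made. To optimize it, however, [17] reduces it to one number, its operator norm, as does related work [11, 15, 19]. The theory of mistake bounds also treats one number at a time. Optimal learners are known for the misclassification loss [4, 13] and, up to a factor of two, for any single metric loss [2], but each is built for its own loss.

There are good reasons to want more. The costs of the various confusions may be unknown when predictions are made, and the same predictions may serve users whose costs differ. In structured prediction, which [17] raises as an open direction, several distances on the labels are often equally natural. Yet the standard learners can be worse than optimal by an unbounded factor when the loss changes, even with four classes (Section 2.2).

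**Contributions.** We determine the worst-case price of not knowing the metric loss: it is $\Theta(\log^2 Q)$. The upper bound (Theorem 2) holds for every set of admissible sequences that is closed under deleting examples. It rests on a structural result (Theorem 1): within *any* set of mistakes of our learner, a fraction $1/(9\log_2 Q)$ forms a list of label pairs between which an adversary could make every learner guess blindly. This also yields guarantees for norms of the confusion matrix, against learners confined to two-label shortlists (Corollary 1), and for realizable batch learning (Theorem 3). The lower bound (Theorem 4) applies to all randomized learners, already for a finite class and realizable sequences.

Our benchmark is the minimax loss for each metric. We do not bound regret on unconstrained sequences. Earlier ways of serving several objectives give guarantees of a different kind. Omnipredictors [6] and U-calibrated forecasters [10] output probabilities, which each loss turns into its own prediction, whereas we output one label for all losses. Specialist aggregation [3, 5] pays the logarithm of the number of objectives, which is already of order $Q$ for the metrics that split the labels in two groups. Online algorithms for vector costs [8, 9] compete with the best solution in hindsight, for a norm fixed in advance.

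**Outline of the paper.** Section 2 states the problem. Section 3 presents `COWL` and its guarantees. Section 4 gives the lower bound. Two auxiliary lemmas are proved in the appendix.

## 2 Problem and Motivation

### 2.1 Notation

Instances lie in a set $\mathcal X$ and labels in $\mathcal Y=\{1,\dots,Q\}$, with $Q\ge2$. A *pair* is a set of two distinct labels, and $n\doteq\binom Q2$ is the number of pairs. We write $\log$ for $\log_2$.

A *problem* is a nonempty set $\mathcal S$ of finite sequences of examples $(x,y)$ that is closed under deleting examples. These are the pattern classes of [14].

*Example* 1 (Realizable sequences). For a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, the sequences labeled by some $h\in\mathcal H$ form a problem $\mathcal S_{\mathcal H}$.

*Example* 2 (Margin, noise, horizon). The sequences that are linearly separable with a given margin form a problem. So do those on which some $h\in\mathcal H$ makes at most a given number of errors. A bound on the length may be added to any problem.

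A learner knows $\mathcal S$ and is run on a sequence from $\mathcal S$. At round $t$ it receives $x_t$, predicts $\hat y_t\in\mathcal Y$, and then receives $y_t$. Its *confusion matrix* $M$ has zero diagonal and entries
$$M_{pq}\doteq\#\{t:\ y_t=p,\ \hat y_t=q\},\qquad p\ne q.$$

A *cost matrix* is a symmetric nonnegative $Q\times Q$ matrix $W$ with zero diagonal. We write $W_e=W_{pq}$ for the pair $e=\{p,q\}$. We call $W$ a *metric* if it satisfies the triangle inequality, and we allow distinct labels to be at distance zero. The cumulative loss of a run is $\langle W,M\rangle=\sum_tW_{y_t\hat y_t}$. The minimax loss is
$$\operatorname{opt}_W(\mathcal S)\doteq\inf_{\text{learner}}\ \sup_{s\in\mathcal S}\ \mathsf E\,\langle W,M\rangle, \tag{1}$$
where the learner may be randomized, may depend on $W$, and may predict any label.

### 2.2 From One Cost Matrix to All of Them

We look for one learner and a small factor $K$ such that $\langle W,M\rangle\le K\operatorname{opt}_W(\mathcal S)$ for all sequences in $\mathcal S$ and all metrics $W$.

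**Classical learners.** Take $Q=4$ and instances $a_1,\dots,a_m,z_1,\dots,z_m$. For $1\le i\le m$, a hypothesis of type $i$ labels $a_i$ with 2 and every other $a_j$ with 1. It labels $z_1,\dots,z_{m-i}$ arbitrarily in $\{3,4\}$ and the remaining $z_j$ with 3.

Type $i$ has $2^{m-i}$ members and Littlestone dimension $m-i$. All later types together have $2^{m-i}-1$ members, and hence smaller dimension. On the sequence $(a_1,1),\dots,(a_{m-1},1)$, both Halving and the Standard Optimal Algorithm [4, 13] therefore predict 2 at every round. They pay $m-1$ under the metric that charges 1 for confusing label 2 with another label and 0 otherwise. The minimax loss for that metric is at most 1: predict 1 except on an instance already seen with label 2.

**The role of the metric axioms.** Consider a single round whose label is 1 or 2. Suppose a loss could charge just one of the two possible errors. Each of these two asymmetric losses would have minimax value zero, and no learner would achieve zero for both.

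Symmetry alone is not enough either. In the same game, let $Q=4$ and charge 1 for every error that does not involve label $r$. The minimax loss is zero for $r=3$ and for $r=4$, and again no learner achieves both.

## 3 Bounds on the Confusion Matrix via `COWL`

### 3.1 Trees, Words and Potentials

For a problem $V$, let $V|_{x,p}$ be the set of sequences $s$ such that $(x,p)$ followed by $s$ belongs to $V$. We say that $p$ is *possible* at $x$ if this set is nonempty. In that case $V|_{x,p}$ is a problem contained in $V$.

**Definition 1** (Weighted Littlestone dimension). A *tree for $V$* is a finite binary tree in which each internal node carries an instance, its two outgoing edges carry distinct labels, and every root-to-leaf path spells a sequence in $V$. A node with outgoing labels $p,q$ has weight $W_{pq}$. We let $L_W(V)\in[0,\infty]$ be the supremum, over trees for $V$, of the smallest total weight of a root-to-leaf path.

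This quantity is nondecreasing in $V$ and $W$, and positively homogeneous in $W$. If distinct labels $p,q$ are possible at $x$, joining two trees under a new root gives
$$L_W(V)\ \ge\ W_{pq}+\min\{L_W(V|_{x,p}),\,L_W(V|_{x,q})\}. \tag{2}$$
The definition and the next lemma are essentially those of [2], following [13].

**Lemma 1.** *If $W$ is a metric, then $\frac12L_W(\mathcal S)\le\operatorname{opt}_W(\mathcal S)\le L_W(\mathcal S)$.*

*Proof.* Walk down a tree for $\mathcal S$ by tossing fair coins. At a node with labels $p,q$, any prediction $r$ has expected cost $(W_{pr}+W_{qr})/2\ge W_{pq}/2$. This gives the first inequality.

For the second, assume $L_W(\mathcal S)<\infty$ and let $V$ be the set of admissible continuations of the history. Predict a possible label $q$ that maximizes $L_W(V|_{x_t,q})$. By (2), each mistake lowers $L_W(V)$ by at least its cost. $\square$

Our learner keeps track of special trees, in which all nodes at the same depth use the same pair. The pairs of such a tree have a short description.

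**Definition 2** (Shattered words). A *word* is a finite sequence of pairs. Every problem shatters the empty word. A problem $V$ shatters the word $\{p,q\}u$ if there is an instance $x$ at which $p$ and $q$ are possible and both $V|_{x,p}$ and $V|_{x,q}$ shatter $u$.

By induction, a word shattered by $V$ is shattered by every problem containing $V$. Since $V|_{x,p}\subseteq V$, a problem that shatters a word also shatters its suffixes. Unfolding the definition produces a complete tree, so
$$V\text{ shatters }e_1\cdots e_r\quad\Longrightarrow\quad W_{e_1}+\dots+W_{e_r}\le L_W(V)\ \text{ for every cost matrix }W. \tag{3}$$

A *potential* is a function from problems $V\subseteq\mathcal S$ to $[0,\infty)$ that is nondecreasing under inclusion. Algorithm 1 combines countably many potentials by a multiplicative update of the kind used for specialists [3, 5]. Its weights change only after mistakes.

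---

**Algorithm 1** Aggregation of potentials

**Input:** a problem $\mathcal S$, potentials $\phi_a$, and weights $\mu_a>0$ with $\sum_a\mu_a\le1$.

Set $V_0=\mathcal S$ and $m_a=\mu_a$ for all $a$. For $t=1,2,\dots$:

1. Receive $x_t$. For each $a$ and each label $q$ possible at $x_t$ in $V_{t-1}$, set
$$\Delta^a_t(q)=\min\{1,\ \phi_a(V_{t-1})-\phi_a(V_{t-1}|_{x_t,q})\}.$$
2. Predict a possible label $\hat y_t$ minimizing $\sum_am_a\Delta_t^a(\hat y_t)$, breaking ties in a fixed order.
3. Receive $y_t$, set $V_t=V_{t-1}|_{x_t,y_t}$, and update
$$m_a\leftarrow m_a\left(1+\tfrac12\Delta^a_t(\hat y_t)-\tfrac12\Delta^a_t(y_t)\right).$$

---

The following lemma is proved in the appendix.

**Lemma 2.** *On every sequence in $\mathcal S$ and for every $a$, Algorithm 1 satisfies*
$$\sum_t\Delta^a_t(y_t)\le\phi_a(\mathcal S),\qquad \sum_t\Delta^a_t(\hat y_t)\le2\phi_a(\mathcal S)+2\log\frac1{\mu_a}.$$

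For a pair $e$, let $L_e$ be the value of $L_W(\mathcal S)$ when $W$ equals 1 on $e$ and 0 elsewhere. Call $e$ *rare* if $L_e<n^2$ and *frequent* if $n^2\le L_e<\infty$.

**Definition 3** (`COWL`). `COWL` is Algorithm 1 with the following two families of potentials.

- *Words.* For each word $u$ of length $r\ge1$, let $\phi_u(V)$ be the length of the longest suffix of $u$ shattered by $V$. Its weight is $\mu_u=\frac12(2n)^{-r}$.
- *Grid.* Let $\mathcal N$ be the set of cost matrices $U$ that vanish outside the frequent pairs, satisfy $nL_eU_e\in\{0,1,\dots,n\}$ on each frequent pair, and have $L_U(\mathcal S)\le1$. For $U\in\mathcal N$, let $\phi_U(V)=n^2L_U(V)$. Its weight is $\mu_U=\frac12(n+1)^{-n}$.

Each family has total weight at most $1/2$, and the learner depends only on $\mathcal S$. The grid serves only to remove a logarithm of the number of mistakes from the final bound.

### 3.2 New Results

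Throughout this subsection, $\mathcal S$ is any problem, `COWL` is run on any sequence in $\mathcal S$, and $\lambda\doteq9\log Q$.

**Theorem 1.** *For every set $I$ of rounds at which* `COWL` *errs, there is $J\subseteq I$ with $|J|\ge|I|/\lambda$ such that $\mathcal S$ shatters the word $(\{y_t,\hat y_t\})_{t\in J}$, read in the order of the rounds.*

*Proof.* Assume $I\neq\emptyset$. Let $T$ be the length of the sequence and let $\widehat V_t=V_{t-1}|_{x_t,\hat y_t}$. This is a problem because $\hat y_t$ is possible.

We build words backwards in time, starting from the empty word $u_T$. For $t=T,\dots,1$:

- if $t\in I$ and $\widehat V_t$ shatters $u_t$, put $t$ in $J$ and set $u_{t-1}=\{y_t,\hat y_t\}\,u_t$;
- otherwise, set $u_{t-1}=u_t$.

By backward induction, $V_t$ shatters $u_t$ for every $t$. Indeed, in the first case both $V_t$ and $\widehat V_t$ shatter $u_t$, so Definition 2 applies at $x_t$. In the second case we use $V_t\subseteq V_{t-1}$. Hence $\mathcal S$ shatters $u\doteq u_0$. Its length $r=|J|$ is at least 1, since the last round of $I$ enters $J$.

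Now let $t\in I\setminus J$. The suffix $u_t$ of $u$ is shattered by $V_{t-1}$. It is not shattered by $\widehat V_t$, and so neither is any longer suffix of $u$. Thus
$$\phi_u(\widehat V_t)<|u_t|\le\phi_u(V_{t-1}),$$
which gives $\Delta^u_t(\hat y_t)=1$. Lemma 2 holds for all potentials at once, so it applies to $u$ although $u$ was chosen in hindsight. As $2n\le Q^2$,
$$|I|-r\ \le\ 2r+2(1+2r\log Q).$$
Therefore $|I|\le r(5+4\log Q)\le\lambda r$. $\square$

This argument has two precursors. Alon, Hanneke, Holzman and Moran [1] bound the total number of mistakes on a finite domain by taking a vote among shattered sets. Li, Liu and Zhang [12] represent objectives chosen in hindsight by short, greedily built sequences in order to bound adaptivity gaps in stochastic probing.

Because $I$ is arbitrary in Theorem 1, we may select it after the cost matrix is known. This gives our main result.

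**Theorem 2.** *The confusion matrix of* `COWL` *satisfies, simultaneously for all cost matrices $W$,*
$$\langle W,M\rangle\ \le\ 70\log^2Q\cdot L_W(\mathcal S). \tag{4}$$
*Consequently, simultaneously for all metrics $W$,*
$$\langle W,M\rangle\ \le\ 140\log^2Q\cdot\operatorname{opt}_W(\mathcal S). \tag{5}$$
*If $W$ has entries in $\{0,1\}$, the two factors improve to $9\log Q$ and $18\log Q$.*

*Proof.* By Lemma 1, it suffices to prove the bounds in terms of $L_W(\mathcal S)$. Apply Theorem 1 to the mistakes of cost at least $\theta>0$. With (3), this gives
$$\#\{t:\ W_{y_t\hat y_t}\ge\theta\}\ \le\ \lambda L_W(\mathcal S)/\theta. \tag{6}$$
Taking $\theta=1$ proves the claim for entries in $\{0,1\}$. In particular, each pair $e$ is confused at most $\lambda L_e$ times, counting both directions.

Inequality (4) is trivial if $L_W(\mathcal S)=\infty$, and it follows from (6) if $L_W(\mathcal S)=0$. Otherwise, rescale $W$ so that $L_W(\mathcal S)=1$. Monotonicity and homogeneity then give $W_e=0$ when $L_e=\infty$, and $W_eL_e\le1$ for all other pairs.

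*Rare pairs.* These account for at most $\lambda n^3\le Q^7$ mistakes. By (6), the $j$th largest cost among them is at most $\lambda/j$. Their total cost is therefore at most $\lambda(1+7\ln Q)$.

*Frequent pairs.* Set $U_e=\lfloor nL_eW_e\rfloor/(nL_e)$ on frequent pairs and $U_e=0$ elsewhere. Since $U\le W$, we have $U\in\mathcal N$. Replacing $W$ by $U$ lowers the total cost on frequent pairs by at most
$$\sum_{e\text{ frequent}}\frac{\lambda L_e}{nL_e}\le\lambda.$$
At a mistake, (2) shows that one of the labels $y_t,\hat y_t$ lowers $\phi_U$ by at least $n^2U_{y_t\hat y_t}$. This number is at most 1, because $U_e\le1/L_e\le1/n^2$ on frequent pairs. Hence
$$n^2U_{y_t\hat y_t}\le\Delta_t^U(y_t)+\Delta_t^U(\hat y_t).$$
Summing over $t$ and using Lemma 2,
$$n^2\langle U,M\rangle\le3n^2+2+2n\log(n+1)\le7n^2.$$

Altogether, $\langle W,M\rangle\le\lambda(2+7\ln Q)+7\le70\log^2Q$. $\square$

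For instance, merge the labels into groups in any way, even after the run. The number of times `COWL` predicted the wrong group is within a factor $18\log Q$ of the minimax value for that grouping. In structured prediction with $b$-bit labels, the factor in (5) is $O(b^2)$.

We now turn to norms, the objective of [17]. A norm on $Q\times Q$ matrices is *monotone* if $0\le A\le A'$ entrywise implies $\|A\|\le\|A'\|$. Let $\mathcal G$ be the set of nonnegative matrices $G$ such that $\langle G,A\rangle\le\|A\|$ for all $A\ge0$. Let $W^G$ be $G+G^\top$ with its diagonal set to zero, and define
$$\Lambda(\mathcal S)\doteq\sup_{G\in\mathcal G}L_{W^G}(\mathcal S).$$

The matrices $W^G$ need not be metrics. As in Section 2.2, a learner that knows the norm may then profit from predicting a cheap label it knows to be wrong. We therefore compare with *multiple-choice* learners. With each $x_t$, such a learner is shown two labels, one of which is $y_t$, and it must predict one of the two. Let $\operatorname{opt}^{\rm mc}(\mathcal S)$ be the minimax value of $\mathsf E\|M\|$ for randomized multiple-choice learners that know the norm. The worst case is taken over sequences in $\mathcal S$ and over shortlists.

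**Corollary 1.** *For every monotone norm satisfying $\|A^\top\|\le\kappa\|A\|$ for all $A\ge0$,*
$$\frac{\Lambda(\mathcal S)}{2(1+\kappa)}\ \le\ \operatorname{opt}^{\rm mc}(\mathcal S)\ \le\ 70\log^2Q\cdot\Lambda(\mathcal S).$$
*Moreover,* `COWL`*, which sees neither the norm nor any shortlist, satisfies*
$$\|M\|\ \le\ 70\log^2Q\cdot\Lambda(\mathcal S)\ \le\ 140(1+\kappa)\log^2Q\cdot\operatorname{opt}^{\rm mc}(\mathcal S).$$

*Proof.* Choose $G_0$ of dual norm at most 1 with $\langle G_0,M\rangle=\|M\|$, and let $G$ be its entrywise positive part. For $A\ge0$, we have $\langle G,A\rangle=\langle G_0,A'\rangle$, where $A'$ is obtained by zeroing some entries of $A$. Monotonicity gives $G\in\mathcal G$. Since $\|M\|\le\langle W^G,M\rangle$, inequality (4) yields $\|M\|\le70\log^2Q\cdot\Lambda(\mathcal S)$.

The same bound holds if step 2 of Algorithm 1 is restricted to the possible labels on a shortlist. Indeed, the analysis only uses that $\hat y_t$ is possible and that its score in step 2 is at most that of $y_t$. This bounds $\operatorname{opt}^{\rm mc}(\mathcal S)$ from above.

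Finally, fix $G\in\mathcal G$. Walk down a tree for $\mathcal S$ by tossing fair coins, and offer the two labels of each node as the shortlist. Any multiple-choice learner pays half the $W^G$-weight of each visited node in expectation. Its confusion matrix $M'$ also satisfies
$$\langle W^G,M'\rangle\le\|M'\|+\|M'^\top\|\le(1+\kappa)\|M'\|.$$
Taking suprema over trees and over $G$ gives the lower bound. $\square$

*Remark* 1. The operator norm has $\kappa=1$. Let $\Pi$ be the diagonal matrix of positive class sizes $T_1,\dots,T_Q$. The row-normalized objective $\|\Pi^{-1}M\|_{\rm op}$ of [17] has $\kappa\le\max_pT_p/\min_pT_p$. If the Euclidean inner product is instead weighted by the class sizes, the operator norm of $\Pi^{-1}M$ becomes $\|\Pi^{-1/2}M\Pi^{-1/2}\|_{\rm op}$, which has $\kappa=1$ whatever the imbalance. In both cases `COWL` does not need to know $\Pi$.

### 3.3 Batch Learning with `COWL`

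Theorem 1 also applies to learning from an i.i.d. sample, including for classes of infinite Littlestone dimension. The loss may now depend on the instance: $d=(d_x)_{x\in\mathcal X}$ is any family of metrics on $\mathcal Y$. This covers arbitrary importance weights and subpopulations.

For a learning rule $\mathcal A$ trained on $T\ge1$ independent examples from $P$, let
$$R_d(\mathcal A,P)\doteq\mathsf E\,d_X(\widehat Y,Y).$$
Here $(X,Y)\sim P$ is a fresh example and $\widehat Y$ is the prediction at $X$. The expectation includes the sample and the randomness of the rule. Call $P$ *realizable* if $Y=h(X)$ almost surely for some $h\in\mathcal H$. Let $R_d^*(T)$ be the infimum over rules of the supremum of $R_d(\mathcal A,P)$ over realizable $P$.

**Theorem 3.** *Let $\mathcal X$ be countable. For every nonempty $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and every $T\ge1$, there is one randomized rule $\mathcal A$ such that, for all realizable $P$ and all families $d$ of metrics,*
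$$R_d(\mathcal A,P)\ \le\ 72\,(1+\ln T)\log(QT)\cdot R_d^*(T).$$

*Proof.* We use the random-position conversion of [7]. Given the sample $(X_t,Y_t)_{t\le T}$, let $\mathcal H'=\{h\in\mathcal H:h(X_T)=Y_T\}$. Draw $\tau$ uniformly from $\{1,\dots,T\}$. Insert the test point at position $\tau$ among $X_1,\dots,X_{T-1}$, and call the resulting sequence $x_1,\dots,x_T$.

Define a problem with instances $1,\dots,T$ and with the $QT$ labels $(t,q)$. Its members are the subsequences of
$$\big(t,\,(t,h(x_t))\big)_{t=1,\dots,T},\qquad h\in\mathcal H'.$$
Run `COWL` on this problem up to round $\tau$, using the known labels of the earlier points. Its prediction is a possible label, hence of the form $(\tau,q)$. The rule outputs $q$.

The points $x_1,\dots,x_T,X_T$ are i.i.d. and independent of $\tau$. Thus $R_d(\mathcal A,P)$ is $1/T$ times the expected total loss of a complete run.

To bound that loss, consider configurations consisting of an example $(z_0,y_0)$, points $z_1,\dots,z_r$ with $r\le T$, and pairs $\{p_j,q_j\}$. We require every choice of one label from each pair to be realized on $z_1,\dots,z_r$ by some $h\in\mathcal H$ with $h(z_0)=y_0$. Let $N$ be the supremum of $\sum_jd_{z_j}(p_j,q_j)$ over configurations. It is a weighted form of the Natarajan dimension [16].

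A word of mistakes shattered by the above problem gives a configuration with $(z_0,y_0)=(X_T,Y_T)$. Applying Theorem 1 to the $j$ costliest mistakes shows that the $j$th largest cost is at most $9N\log(QT)/j$. Hence
$$R_d(\mathcal A,P)\le9(1+\ln T)\log(QT)\,N/T.$$

It remains to show $R_d^*(T)\ge N/(8T)$. The points of a configuration are distinct. Put mass $1/(2T)$ on each of $z_1,\dots,z_r$ and the remaining mass on $z_0$. Choose the label of each $z_j$ from its pair by a fair coin. With probability at least $1/2$, the point $z_j$ is absent from the sample. In that case any prediction at $z_j$ has expected cost at least $d_{z_j}(p_j,q_j)/2$. Summing over $j$ and taking the supremum over configurations proves the claim. $\square$

## 4 A Matching Lower Bound

We now show that both logarithms in (5) are necessary.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large $Q$, some finite class $\mathcal H$ with $Q$ labels has the following property. For every learner, possibly randomized, there are a sequence in $\mathcal S_{\mathcal H}$ and a metric $W$ such that*
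$$\mathsf E\,\langle W,M\rangle\ge c\log^2Q\qquad\text{and}\qquad\operatorname{opt}_W(\mathcal S_{\mathcal H})\le8.$$
*The metric can be taken to be an ultrametric that separates all labels.*

The construction places a few expensive predictions before many cheap ones. It is in the spirit of the "big decisions first" lower bounds of Rubinstein and Singla [18] for stochastic probing.

Fix $k\ge2$. The instances $1,\dots,T$ are divided into consecutive *levels* $j=1,\dots,k$. Level $j$ consists of $4^j$ consecutive *blocks* of $k$ instances each. Set $w_t=4^{-j}$ for $t$ in level $j$. Then $\sum_tw_t=k^2$ and $w_t\ge1/T$. The following lemma is proved in the appendix.

**Lemma 3.** *One can assign to each block $B$ and each $\omega\in\{0,1\}^T$ a fingerprint $F_B(\omega)$ of $O(k)$ bits, depending only on the bits of $\omega$ in levels before that of $B$, with the following property. Suppose $\omega$ and $\omega'$ first differ in level $i$. If $\varepsilon_j$ is the fraction of blocks in level $j$ with $F_B(\omega)=F_B(\omega')$, then $\sum_{j>i}\varepsilon_j\le2$.*

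*Proof of Theorem 4.* For $\omega\in\{0,1\}^T$ and $t$ in block $B$, define
$$h_\omega(t)=\big(t,\ F_B(\omega),\ (\omega_s)_{s\in B,\ s\le t}\big).$$
Let $\mathcal H$ be the set of these hypotheses, and add a label $\circ$ that none of them uses. As $T\le2k4^k$, there are at most $2^{c_0k}$ labels for an absolute constant $c_0$. We take $k=\lfloor(\log Q)/c_0\rfloor$ and add unused labels to reach $Q$.

For each $\omega$, set $g(h_\omega(t))=w_t$ for all $t$, and set $g=1/T$ on all other labels. Define the ultrametric
$$W^\omega_{pq}=\max\{g(p),g(q)\},\qquad p\ne q.$$

*Every learner pays at least $k^2/2$ for some $\omega$.* Draw $\omega$ uniformly and present the examples $(t,h_\omega(t))$ in increasing order of $t$. The label at $t$ displays the bit $\omega_t$, which is independent of all earlier labels. The learner therefore errs with probability at least $1/2$, and an error costs at least $w_t$ under $W^\omega$. Its expected loss, averaged over $\omega$, is at least $k^2/2$.

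*A learner designed for $W^\omega$ pays at most 8.* This learner knows $\omega$, but it must handle any target $h_{\omega'}$ and any order of the instances. On a repeated instance it predicts the known label. On a new instance $t$ in block $B$, it predicts $\circ$ in either of the following cases, and $h_\omega(t)$ otherwise:

- (a) A label already seen in $B$ displays a fingerprint other than $F_B(\omega)$, or a bit that differs from $\omega$ at a position $s\le t$.
- (b) No instance of $B$ has been seen, and a label seen in some block $B'$ of the same level displays a fingerprint other than $F_{B'}(\omega)$.

Call a round on instance $t$ *heavy* if exactly one of the predicted and true labels equals $h_\omega(t)$. A heavy round costs $w_t$. Any other mistake costs $1/T$ and occurs on a new instance, so the other mistakes cost at most 1 in total. Call $B$ *matching* if $F_B(\omega')=F_B(\omega)$.

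In a nonmatching block, the true label is never $h_\omega(t)$. Once any nonmatching block of a level has been visited, (a) or (b) applies to every new instance in the nonmatching blocks of that level. These blocks thus contribute at most one heavy round per level, at a total cost of at most $\sum_j4^{-j}\le1/3$.

A matching block has at most two heavy rounds. Its first visit may be heavy. Afterwards $\circ$ is predicted only under (a), which rules out $h_\omega(t)$, so a further heavy round must be a wrong prediction of $h_\omega(t)$. The true label then reveals the first position in the block at which $\omega'$ differs from $\omega$. From then on, (a) holds exactly when $h_{\omega'}(t)\ne h_\omega(t)$, and no round in the block is heavy.

If $\omega'=\omega$, the learner makes no mistake. Otherwise, let $i$ be the first level in which they differ. The learner makes no mistake in levels before $i$. The heavy rounds in the matching blocks of level $j\ge i$ cost at most $2\varepsilon_j$, where $\varepsilon_i=1$. By Lemma 3, the total loss is at most
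$$1+\tfrac13+2(1+2)<8.\qquad\square$$

*Remark* 2 (Infinitely many classes). The case of an infinite confusion matrix was also raised in [17]. There, no finite factor is possible in general. Take the union of the above problems over all $k$, with disjoint instances and labels, and extend $g$ by zero outside the component under consideration. The minimax losses remain at most 8. For every $k$, every learner still pays at least $k^2/2$ under one of these metrics.

A positive statement does survive for $\mathcal Y=\{1,2,\dots\}$. One learner satisfies (4), with a larger absolute constant, for every $Q\ge2$ and every cost matrix supported on the first $Q$ labels. To obtain it, pool the potentials of Definition 3 over all $Q$, multiplying their weights by $1/(2Q(Q-1))$. At round $t$, predict a possible label whose score is within $2^{-t}$ of the infimum. The total weight starts at no more than $1/2$ and grows by at most $2^{-t-1}$ at round $t$, so the proof of Lemma 2 still applies. Each $\log(1/\mu_a)$ increases by at most $1+2\log Q$, which changes only the constants in the proofs of Theorems 1 and 2.

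## 5 Conclusion

An online learner does not need to choose among metric summaries of its confusion matrix. On any set of sequences closed under deletion, one learner is within $O(\log^2Q)$ of the minimax loss for all of them, and this order is optimal in the worst case. The reason is that every set of its mistakes contains a large subset whose label pairs an adversary could impose on any learner.

Several questions remain open. `COWL` evaluates combinatorial dimensions, and we do not know whether a passive-aggressive update like that of [17] can give a similar guarantee efficiently for linear classifiers. We do not know the best factor in Theorem 3, or whether it must depend on the sample size. Finally, it would be interesting to extend the characterization in Corollary 1, for the operator norm, to learners that may spread their errors over arbitrary labels.

## Appendix

*Proof of Lemma 2.* The true label is always possible. We have $\Delta_t^a(y_t)\le\phi_a(V_{t-1})-\phi_a(V_t)$, so the first inequality follows by telescoping.

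At round $t$, the total weight changes by
$$\tfrac12\sum_am_a\big(\Delta^a_t(\hat y_t)-\Delta^a_t(y_t)\big),$$
which is nonpositive by the choice of $\hat y_t$. All weights remain positive, so each remains at most 1. Hence
$$\sum_t\log\left(1+\tfrac12\Delta^a_t(\hat y_t)-\tfrac12\Delta^a_t(y_t)\right)\le\log\frac1{\mu_a}.$$
For $\alpha,\beta\in[0,1]$, we have
$$\log\left(1+\tfrac{\alpha-\beta}2\right)\ge\tfrac\alpha2-\beta,$$
because the left side is concave, the right side is affine, and the inequality holds at the four corners of the square. Therefore
$$\tfrac12\sum_t\Delta_t^a(\hat y_t)\le\sum_t\Delta_t^a(y_t)+\log\frac1{\mu_a}.$$
Together with the first inequality, this proves the second. $\square$

*Proof of Lemma 3.* We use the greedy Gilbert–Varshamov construction, protecting older levels more strongly. Let $s_0=\lceil\log k\rceil$ and $b_s=s+2+\lceil2k2^{-s}\rceil$.

Fix a level $j$ and an integer $1\le s\le\min\{s_0,j-1\}$. Levels $1,\dots,j-s$ contain fewer than $2k4^{j-s}$ bits. We encode these bits as a string of $4^j$ symbols of $b_s$ bits each, in such a way that the strings of distinct inputs agree in fewer than $a\doteq4^j2^{-s}$ positions. The fraction of strings that agree with a given string in at least $a$ positions is at most
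$$\binom{4^j}{a}2^{-ab_s}\le\big(\mathrm e\,2^{s-b_s}\big)^a\le2^{-2k4^{j-s}}.$$
There are fewer than $2^{2k4^{j-s}}$ inputs, so suitable strings can be chosen one after another.

The fingerprint of the $m$th block of level $j$ lists the $m$th symbols of these encodings, over all admissible $s$. It is empty in level 1. It depends only on earlier levels, and its length is at most
$$\sum_{s\le s_0}b_s\le2k+s_0(s_0+7)/2=O(k).$$

Suppose $\omega$ and $\omega'$ first differ in level $i<j$. For $s=\min\{j-i,s_0\}$, the two encoded inputs differ, so $\varepsilon_j\le2^{-s}$. Consequently,
$$\sum_{j>i}\varepsilon_j\le\sum_{s\ge1}2^{-s}+k2^{-s_0}\le2.\qquad\square$$

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. In *NeurIPS*, 2023.

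[3] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[4] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16, 2015.

[5] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[6] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[7] D. P. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3), 1995.

[8] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[9] T. Kesselheim, M. Molinaro, and S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. In *SODA*, 2023.

[10] R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. In *COLT*, 2023.

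[11] S. Koço and C. Capponi. On multi-class learning through the minimization of the confusion matrix norm. arXiv:1303.4015, 2013.

[12] J. Li, Y. Liu, and Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. In *FOCS*, 2025.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[14] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

[15] E. Morvant, S. Koço, and L. Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. In *ICML*, 2012.

[16] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

[17] L. Ralaivola. Confusion-based online learning and a passive-aggressive scheme. In *NIPS*, 2012.

[18] A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

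[19] Z. Zhu, G. Jin, H. Zhu, et al. Confusion-aware spectral regularizer for long-tailed recognition. In *CVPR*, 2026.
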